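\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\pad}{\operatorname{pad}}

\title{Stopping Short: A Simple Proof of the Bi-criteria Guarantee for Epidemic Sensors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A group of people gives early warning of an epidemic if the disease is likely
to reach the group and its members tend to be infected early. Shao et al.\
asked for $k$ such people, out of $n$, who detect the outbreak with probability
at least $\epsilon$ and have minimum average infection time. They showed how to
get within a factor of two in time and a constant factor in probability, using
$O(n^2\log n)$ evaluations of the detection probability. Their argument guesses
the optimum and calls a multiplicative-updates algorithm for each guess. We
give a self-contained proof that uses one greedy run, a union bound and an
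averaging step. It yields the factor two, detection probability at least
$\epsilon/3$, and at most $nk$ evaluations.
\end{abstract}

\section{Introduction}

How much machinery does it take to choose provably good sensors for an
epidemic? Shao et al.~\cite{shao} modeled the choice as the Minimum Average
Infection Time (MAIT) problem. Their theoretical result~\cite[Lemma~1]{shao}
says that $O(n^2\log n)$ evaluations of the detection probability suffice to
find exactly $k$ sensors whose total infection time is at most twice the
optimum and whose detection probability is at least $c\epsilon$, for some
constant $c>0$.

Their proof has three layers. First, it searches a geometric sequence of
guesses for the optimal value. Second, for each guess it maximizes a submodular
function under two linear constraints, with the algorithm of Azar and
Gamzu~\cite{azar}. Finally, it fills the resulting set up to size $k$. Most of
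the work lies in the cited second layer.

We remove the first two layers. The idea is to grow a greedy set that always
stays \emph{below} the target probability, and to note every way of reaching
the target with one more node. This device comes from work on the min-knapsack
problem~\cite{csirik}. Together with a lower bound on the gain of each step, it
controls the size and the cost at once. This paper provides:
\begin{enumerate}
\item a complete proof of the guarantee of~\cite{shao} that relies on no
outside result and never estimates the optimum;
\item the explicit constant $c=1/3$, and $nk\le n^2$ evaluations in place of
$O(n^2\log n)$.
\end{enumerate}
Section~\ref{sec:background} derives the inequality we need, and
Section~\ref{sec:formulation} states the problem. The proof is in
Section~\ref{sec:approach} and is discussed in Section~\ref{sec:discussion}.
Section~\ref{sec:related} credits the ingredients, and
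Section~\ref{sec:conclusion} concludes.

\section{Background}
\label{sec:background}

\subsection{Epidemics as Random Sets}
Let $G=(V,E)$ be a contact network with $n$ nodes. An epidemic, such as an SEIR
process started at a random node, determines a random set $Z\subseteq V$ of
nodes that are ever infected. We make no assumption about the distribution
of~$Z$.

\subsection{Sensors and Their Gains}
A set $S\subseteq V$ detects the outbreak with probability
$f(S)=\Pr[S\cap Z\neq\emptyset]$. Thus $f(\emptyset)=0$ and $f$ is monotone.
Write $A+v$ for $A\cup\{v\}$. The \emph{gain} of $v$ over $A$ is
\[
\delta_A(v)=f(A+v)-f(A)=\Pr[v\in Z\text{ and }A\cap Z=\emptyset].
\]
If $Z$ meets a set $O$, then either it meets $A$, or it misses $A$ and contains
some $o\in O$. The union bound therefore gives, for all $A,O\subseteq V$,
\begin{equation}
\label{eq:union}
f(O)\le f(A)+\sum_{o\in O}\delta_A(o).
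\end{equation}

\section{Problem Formulation}
\label{sec:formulation}

Each node has a given expected infection time $t(v)\ge0$, written
$t_{\mathit{inf}}(v)$ in~\cite{shao}. We call $t(S)=\sum_{v\in S}t(v)$ the
\emph{cost} of $S$. Since the number of sensors is fixed, minimizing the
average infection time is the same as minimizing the cost.
\begin{quote}
\textbf{$(\epsilon,k)$-MAIT}~\cite{shao}\\
\textbf{\emph{Given:}} A threshold $\epsilon$, an integer $1\le k\le n$, the
values $t(v)$, and the ability to evaluate $f$\\
\textbf{\emph{Find:}} A set $S\subseteq V$ of least cost with $|S|=k$ and
$f(S)\ge\epsilon$
\end{quote}
As in~\cite{shao}, the instance is taken to be feasible, and $\OPT$ denotes its
optimal cost. We assume $\epsilon>0$, since otherwise the $k$ cheapest nodes
are optimal.

\section{Proposed Approach}
\label{sec:approach}

For a set $X$ of at most $k$ nodes, let $\pad(X)$ consist of $X$ and the
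$k-|X|$ cheapest nodes outside $X$. As costs are nonnegative, $\pad(X)$ is a
cheapest set among those that contain $X$ and have at least $k$ nodes. Ties are
broken arbitrarily throughout.

\begin{lemma}
\label{lem:main}
There is a deterministic polynomial-time algorithm that, for any feasible
instance of $(\epsilon,k)$-MAIT, evaluates $f$ at most $nk$ times and returns a
set $S$ with
\[
|S|=k,\qquad t(S)\le 2\,\OPT,\qquad f(S)\ge\epsilon/3 .
\]
\end{lemma}

\begin{proof}
Start with $A=\emptyset$ and repeat the following round.
\begin{enumerate}
\item Evaluate $f(A+v)$ for every $v\in V$. Call $v$ \emph{finishing} if
$f(A+v)\ge\epsilon/3$, and record $\pad(A+v)$ for each finishing $v$.
\item Call $v$ \emph{useful} if it is not finishing and
$\delta_A(v)\ge\epsilon/(3k)$. If no node is useful, stop and return a cheapest
recorded set. Otherwise, add to $A$ a useful node that minimizes
$t(v)/\delta_A(v)$.
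\end{enumerate}
Only useful nodes enter $A$, and their gains add up to $f(A)$. So at all times
\[
|A|\cdot\frac{\epsilon}{3k}\le f(A)<\frac{\epsilon}{3},
\]
which gives $|A|\le k-1$. Hence there are at most $k$ rounds, with $n$
evaluations each. Every recorded set is well defined, has $k$ nodes, and has
detection probability at least $\epsilon/3$. It remains to show that a set of
cost at most $2\,\OPT$ gets recorded.

Let $O$ be an optimal set, and consider a round in which no node of $O$ is
finishing. Let $U$ be the set of useful nodes of $O$. The other nodes of $O$,
at most $k$ of them, each have gain below $\epsilon/(3k)$. By~\eqref{eq:union},
\[
\sum_{o\in U}\delta_A(o)\ \ge\ f(O)-f(A)-\frac{\epsilon}{3}\ >\ \frac{\epsilon}{3}.
\]
In particular $U\neq\emptyset$, so the algorithm does not stop, and it adds
some node $v$. The ratio $\rho=t(v)/\delta_A(v)$ is the least among useful
nodes, so
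\[
\OPT\ \ge\ \sum_{o\in U}t(o)\ \ge\ \rho\sum_{o\in U}\delta_A(o)\ \ge\ \rho\cdot\frac{\epsilon}{3}.
\]
Equivalently,
\begin{equation}
\label{eq:price}
t(v)\le\frac{3\,\OPT}{\epsilon}\,\delta_A(v).
\end{equation}

Since the algorithm does stop, there is a first round in which some $o\in O$ is
finishing. Let $A$ be the set at the start of that round.
Summing~\eqref{eq:price} over the earlier rounds gives
$t(A)\le(3\,\OPT/\epsilon)\,f(A)\le\OPT$. In this round $\pad(A+o)$ is
recorded. The set $A\cup O$ contains $A+o$ and has at least $k$ nodes, so
\[
t(\pad(A+o))\ \le\ t(A\cup O)\ \le\ t(A)+t(O)\ \le\ 2\,\OPT. \qedhere
\]
\end{proof}

\section{Discussion}
\label{sec:discussion}

\subsection{What has become simpler?}
Written out in full, the proof in~\cite{shao} includes the analysis of the
algorithm of~\cite{azar}. That analysis keeps an exponential weight for each
constraint, bounds the growth of the weights by a recurrence, compares a sum
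with a logarithmic integral, and repairs a final step that may be infeasible.
For two general constraints it gives $c\approx0.08$.

A standard shortcut would be to merge the two constraints into the single
weight $t(v)/B+1/k$ and apply a knapsack greedy algorithm. This still needs a
guess $B$ for $\OPT$, a search over the guesses, and separate treatment of the
overflowing node and of the padding.

In Lemma~\ref{lem:main}, the rule for choosing a node does not involve $\OPT$.
So there is no search, and the range of the infection times does not matter.
The set $A$ never overflows, and the last node and the padding are paid for
together by one comparison with $A\cup O$.

\subsection{What else does the proof give?}
The number $1/3$ in the algorithm can be replaced by any $c\in(0,1/2)$. The
gains in $U$ then add up to more than $(1-2c)\epsilon$, so
$t(A)\le\frac{c}{1-2c}\OPT$. The output satisfies
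\[
f(S)\ge c\epsilon,\qquad t(S)\le\Bigl(1+\frac{c}{1-2c}\Bigr)\OPT .
\]
Thus the factor two can be lowered to $1+\eta$, for any $\eta>0$, by taking
$c=\eta/(1+2\eta)$. Moreover, we used only $f(\emptyset)=0$, monotonicity
and~\eqref{eq:union}, so the lemma holds for every monotone submodular $f$ with
$f(\emptyset)=0$.

\section{Related Work}
\label{sec:related}

The MAIT problem, the bi-criteria statement and padding with the cheapest nodes
are due to Shao et al.~\cite{shao}. We know of no other published proof of
their lemma. Heavey et al.~\cite{heavey} give bi-criteria guarantees for
epidemic sensors under a different objective, the delay until first detection,
and allow the number of sensors to exceed the budget.

The ingredients of our algorithm are known. Choosing by cost per unit of gain,
and charging that ratio to the optimum, is the classical greedy method for set
cover and submodular cover~\cite{chvatal,wolsey}. The closest antecedent of our
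proof is the factor-two greedy algorithm for min-knapsack, which goes back to
Gens and Levner and is analyzed by Csirik et al.~\cite{csirik}. It skips each
item that would complete the cover and keeps that completion as a candidate.
There the covering function is additive and the size is unconstrained.
Avdiukhin, Yaroslavtsev and Zhou~\cite{ayz} likewise extend every greedy prefix
by one element, for submodular maximization under a known budget. Restricting
the greedy choice to large gains in order to respect a size bound is an idea we
recall from a heuristic of Golab et al.~\cite{golab} for size-constrained
weighted set cover. Our contribution is to combine these devices into the short
proof above.

Recently, Li et al.~\cite{li} studied a multi-label version of submodular cover
under a matroid constraint. The guarantees of their greedy algorithm depend on
ratios between element costs, so they do not give an absolute constant as in
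Lemma~\ref{lem:main}.

\section{Conclusion}
\label{sec:conclusion}

The bi-criteria guarantee for MAIT follows from a single greedy run. Until some
optimal node can finish the current set, the optimal nodes ensure that progress
is cheap. Once one of them can, the optimal set pays for both that node and the
padding. Our results are theoretical. How the algorithm compares on real
contact networks with the faster tree-based heuristics of~\cite{shao} remains
to be tested.

\end{document}
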